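# Monotonicity of Actuated Network Flows under Fractionally Ordered Injections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known monotonicity theorems for dissipative network flows order the densities when the injections are ordered at every instant. We show that it suffices to order tempered fractional integrals of the injections, so that a past surplus may offset a present deficit. We consider finite networks with prescribed injections, positive Lipschitz compression ratios, and smooth dissipation functions that are uniformly parabolic, with bounded lower-order terms, on the operating range. For a large enough tempering rate, some fractional order $\theta>0$ is always admissible. This holds both for the partial differential equation (PDE) model and for its lumped nodal model, with constants independent of the mesh and the horizon. For solutions with bounded values, gradients and rates of change, every $\theta<1/2$ is admissible, and $\theta=1/2$ can fail. At a terminal node of the PDE model with arbitrary bounded injection, the worst-case critical order is Barenblatt's anomalous exponent. As an application, we obtain two-scenario robust control formulations that exploit limits on the volume of load deviations.

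## I. Introduction

A pipeline network must deliver a commodity on demand while keeping its density within fixed limits. Compressor schedules are chosen before the loads are known, so each schedule must be feasible for infinitely many load profiles. Monotone systems theory [1], [2] reduces this requirement to two simulations whenever ordered inputs produce ordered states.

Zlotnik, Misra, Vuffray and Chertkov [3, Proposition 2] proved this property for a lumped nodal model of actuated flows, with dissipation functions that have a positive derivative in the density gradient. It was later established for classical solutions of the PDE model, allowing nonlinear actuators and nodes with prescribed density [4], [5]. Mazón and Toledo [6] recently proved well-posedness for doubly nonlinear diffusion on metric graphs with vertex fluxes, by way of an $L^1$ comparison estimate.

These results order the densities only if the injections are ordered at each instant. That hypothesis gives no credit for the commodity stored in the pipes. If a short load peak may occur at any time, the bounding scenario must sustain the peak over the whole horizon.

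This paper replaces the pointwise hypothesis $q^1_j\le q^2_j$ by the weaker condition

$$\int_0^t (t-s)^{\theta-1}e^{-\mu(t-s)}\big(q_j^2(s)-q_j^1(s)\big)\,ds\ge0\quad\text{for all }t .$$

For prescribed injections, under the uniform parabolicity and regularity bounds of Assumption 1, and for large enough $\mu$, we prove that initially ordered densities remain ordered in three situations.

- The order $\theta$ is below a positive constant that depends only on the network data. This holds for the PDE model and for the nodal model on every mesh.
- The order is any $\theta<1/2$, and the solutions have bounded values, gradients and rates of change. This again holds for both models, and the value $1/2$ cannot be reached.
- The node is a terminal node of the PDE model and $\theta<\gamma(\kappa)$. Here $\kappa$ is the ratio of the slope bounds of the dissipation function, and $\gamma(\kappa)\asymp\kappa^{-1/2}$ is the anomalous exponent of Barenblatt's elasto-plastic filtration equation [7], [8]. Every $\theta>\gamma(\kappa)$ fails for some dissipation function.

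Ordering by fractional integrals is borrowed from stochastic dominance [9]. Positivity under forcing that changes sign near a spatial boundary is studied in [10]. Our kernel estimates adapt the method of Nash [11], [12], and our terminal-node barriers use the self-similar profiles of [7]. The main step is to show that a unit of commodity, once injected, can be withdrawn at a power-law rate without making the density difference negative.

Section II describes the two flow models. Section III derives and estimates the dynamics of the difference of two solutions. Section IV proves the monotonicity theorem and its sharpness. Section V treats feedback and robust control, and Section VI concludes.

## II. Actuated Dissipative Flows on Networks

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite connected metric graph. Each pipe $e=(i,j)$ is an interval $[0,L_e]$, on which

$$\partial_t\rho_e=\partial_x\big[f_e(t,\rho_e,\partial_x\rho_e)\big],\qquad \rho_e(t,0)=\underline\alpha_e(t)\rho_i(t),\quad \rho_e(t,L_e)=\overline\alpha_e(t)\rho_j(t).\tag{1}$$

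The mass flux is $-f_e$, and the net flux from node $j$ into its pipes equals the injection $q_j(t)$.

A solution of this *PDE model* on $[0,T]$ consists of continuous functions $\rho_e$ with bounded $\partial_x\rho_e$ that satisfy the end conditions in (1) and

$$\frac d{dt}\int_{\mathcal G}\rho\varphi+\int_{\mathcal G}f(t,\rho,\partial_x\rho)\,\varphi'=\sum_jq_j\varphi(j)\qquad\text{for all }\varphi\in H^1(\mathcal G),$$

in the sense of distributions. Functions in $H^1(\mathcal G)$ are continuous across nodes.

The *nodal model* of [3] replaces pipe $e$ by $N_e\ge1$ links of length $\varepsilon$, with $|N_e\varepsilon-L_e|\le\varepsilon$. The density at the end $j$ of a link $l$ is $\rho_{l,j}=\alpha_{l,j}\rho_j$. At added nodes the ratios equal $1$ and the injections vanish. With $\rho_l'$ the difference quotient of the two end densities,

$$\frac\varepsilon2\frac d{dt}\sum_{l\ni j}\rho_{l,j}=\sum_{l\text{ out of }j}f_l(t,\rho_{l,j},\rho_l')-\sum_{l\text{ into }j}f_l(t,\rho_{l,j},\rho_l')+q_j .\tag{2}$$

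**Assumption 1.** Each $f_e(t,u,v)$ is continuous, together with its derivatives of order at most two in $(u,v)$. There are convex sets $\Omega_e\subset\mathbb R^2$ such that, on $[0,T]\times\Omega_e$,

$$0<\lambda_e\le\partial_vf_e\le\Lambda_e,\qquad |\partial_uf_e|+|v|\big(|\partial_u^2f_e|+|\partial_u\partial_vf_e|\big)\le B .$$

The ratios are Lipschitz, with $1/B\le\alpha\le B$ and $|\dot\alpha|\le B$. The injections are bounded and measurable. For the solutions considered, the pairs $(\rho_e,\partial_x\rho_e)$, or $(\rho_{l,j},\rho_l')$, lie in $\Omega_e$.

We call $\mathcal G$, $\lambda_e$, $\Lambda_e$ and $B$ the *data*. Positive constants $c,C$ depend only on the data and the exponent $\theta$, unless stated otherwise.

**Remark 1.** The bounds on $f_e$ hold on any compact convex operating range where $f_e$ is smooth and $\partial_vf_e>0$. Like the differentiability hypothesis of [3], they exclude the Darcy–Weisbach law at zero flow. We do not treat the degenerate laws of [6] or the prescribed-density nodes of [4], [5].

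**Remark 2.** The two models need separate treatment, because the convergence of (2) to (1) assumed in [3] can fail when $f$ depends on $u$. For $f=v-u$, equation (1) is $\rho_t=\rho_{xx}-\rho_x$, whereas (2) is the discrete heat equation at every added node.

## III. Difference Dynamics on the Refined Network

Let $\rho^1,\rho^2$ solve the same model with the same ratios. Let $w=\rho^2-\rho^1$ be the difference of pipe densities, and put $q=q^2-q^1$. Averaging $\partial_vf$ and $\partial_uf$ along the segment between the two states writes the difference of the values of $f$ as

$$kw'+bw,\qquad\lambda_e\le k\le\Lambda_e,\quad |b|\le B.$$

We call $k$ the *secant slope*. In the nodal model, $k$ and $b$ have one value at each end of a link. These values differ by $O(\varepsilon)$ by Assumption 1, since corresponding points of the two segments share the coordinate $v$ and differ by $\varepsilon v$ in $u$.

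Let $\beta(t,x)$ equal $\underline\alpha_e(t)$ on the first third of pipe $e$, equal $\overline\alpha_e(t)$ on the last third, and be affine in between. Then $y=w/\beta$ has a single value at every node.

On a link with end values $y_\pm$, write $y'=(y_+-y_-)/\varepsilon$, $\bar y=(y_++y_-)/2$ and $|y|_l=\max|y_\pm|$. Then $(y\varphi)'=\bar y\varphi'+y'\bar\varphi$. The norms $\|\cdot\|_p$ are taken over nodes or links with weight $\varepsilon$, and $\|\cdot\|=\|\cdot\|_2$. Put

$$\langle y,\varphi\rangle_t=\sum_jm_j(t)y_j\varphi_j,\qquad m_j=\frac\varepsilon2\sum_{l\ni j}\beta_{l,j}.$$

Multiply the difference of the equations (2) by $\varphi_j$ and sum. If $F_\pm$ are the end values of $kw'+bw$, a link contributes $\varepsilon\bar F\varphi'+(F_+-F_-)\bar\varphi$ to the left side. Here $F_+-F_-$ is $\varepsilon$ times a bounded combination of $w'$ and $\bar w$. Hence

$$\frac d{dt}\langle y,\varphi\rangle_t+\varepsilon\sum_l\big(ay'\varphi'+b_1\bar y\varphi'+b_2y'\bar\varphi+b_3\bar y\bar\varphi\big)=\sum_jq_j\varphi_j ,\tag{3}$$

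where, for small $\varepsilon$, $a=\bar\beta\bar k+O(\varepsilon)\in[c,C]$ and $|b_i|\le C$.

The PDE model gives instead

$$\frac d{dt}\int_{\mathcal G}\beta y\varphi+\int_{\mathcal G}\big(ay'\varphi'+b_1y\varphi'+b_2y'\varphi\big)=\sum_jq_j\varphi(j),\tag{4}$$

with $a=\beta k$, $b_1=k\beta'+b\beta$ and $b_2=0$. Its *lattice approximation* is (3) with $b_3=0$, the other coefficients averaged over $N_e$ equal parts of each pipe, and the initial value sampled at the nodes.

**Lemma 1 (Approximation).** *Consider (4) with bounded coefficients, $a\ge c$, and a continuous initial value. It has at most one solution in $L^2(0,T;H^1(\mathcal G))$. If $\varepsilon\to0$ and the injections converge to $q$ in $L^2$, the lattice approximations converge weakly to such a solution.*

*Proof:* Extend a solution with zero data by zero to negative times. Mollify the equation in time and test with the mollified solution. Since $\beta$ is Lipschitz in time, Friedrichs' commutator lemma gives $\int\beta y(t)^2\le C\int_0^t\!\int y^2$ in the limit. Thus $y=0$.

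Testing (3) with $y$ bounds the piecewise linear interpolants in $L^2(0,T;H^1(\mathcal G))$. The averaged coefficients converge boundedly almost everywhere. Passing to the limit against test functions that are smooth on each pipe shows that every weak limit solves (4) with the given initial value. □

For small $\varepsilon$, system (3) is Metzler, with strictly positive couplings $a/\varepsilon+O(1)$ between neighbors. For the nodal model this holds for every $\varepsilon$, since by (2) the couplings are $k\beta/\varepsilon$.

Let $G(t,i;s,j)\ge0$ be the value at $(t,i)$ of the unforced solution that starts from unit mass $\mathbf 1_j/m_j$ at time $s$. Then $z_j(s)=G(t,i;s,j)$ solves the adjoint system backward from unit mass at $i$, and

$$y_i(t)=\langle y(\sigma),z(\sigma)\rangle_\sigma+\int_\sigma^t\sum_jq_jz_j\,ds .\tag{5}$$

Dropping the non-negative off-diagonal terms of the adjoint system gives

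$$z_j(s)\le e^{C(1+\varepsilon^{-2})s}z_j(0).\tag{6}$$

In the rest of this section $\varepsilon$ is small. Both (3) and its time-reversed adjoint have the form

$$\langle\dot y,\varphi\rangle+\varepsilon\sum_lay'\varphi'=\sum_jq_j\varphi_j+O\Big(\varepsilon\sum_l\big(|y|_l|\varphi'|+|y'||\varphi|_l+|y|_l|\varphi|_l\big)\Big).\tag{7}$$

The estimates below therefore apply to both, from any starting time. For a base node $o$, let $d$ be the distance to $o$, and let $d_l$ be its larger end value on link $l$. At most $C$ nodes lie at any given distance. We write $r(t)=\sqrt t+\varepsilon$.

**Definition 1 (Pulse).** Let $Q$ be positive and Lipschitz, with $0\le-s\dot Q(s)\le\theta Q(s)$. The *$\theta$-pulse* at $o$ with profile $Q$ is the solution that starts from mass $Q(0)$ at $o$ and has injection $\dot Q$ at $o$ only.

For $0<s\le t$ we will repeatedly use

$$Q(s)\le(t/s)^\theta Q(t),\qquad r(s)\ge(s/t)^{1/2}r(t).\tag{8}$$

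**Lemma 2 (Spreading of a pulse).** *For $\theta<1/2$ there is $t_0\in(0,1]$ with the following property. If a $\theta$-pulse is non-negative on $[0,t]$ with $t\le t_0$, then*

$$|\langle y(t),1\rangle-Q(t)|+\|d\,y(t)\|_1\le C\sqrt t\,Q(t)\le\tfrac12Q(t),\tag{9}$$

$$\|y(t)\|^2+\int_{t/2}^t\|y'\|^2ds\le C\,Q(t)^2/r(t).\tag{10}$$

*Proof:* Suppose first that $\langle y,1\rangle\le2Q$ on $[0,t]$, and put $Y=\langle y,y\rangle$. Since $\dot Qy_o\le0$, testing (7) with $y$ gives

$$\dot Y+c\|y'\|^2\le CY.\tag{11}$$

Averaging along paths of length at most $\sigma\le1$ gives $\|y\|_\infty\le C\sigma^{-1}\|y\|_1+\sigma^{1/2}\|y'\|$. Therefore

$$\|y\|^2\le\sigma^2\|y'\|^2+C\sigma^{-1}\|y\|_1^2 .$$

Taking $\sigma$ to be a small multiple of $\sqrt s$, we get $\dot Y\le-2Y/s+Cs^{-3/2}Q(s)^2$. Multiplying by $s^2$ and integrating with (8) yields $Y\le CQ^2/\sqrt t$. Also $Y\le C\|y\|_1^2/\varepsilon$. These two bounds and (11) prove (10) at all times up to $t$.

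Next test with $d^4y$, which vanishes at $o$, and put $Z=\langle d^4y,y\rangle$. On each link $\overline{d^4}\ge d_l^4/2$ and $|(d^4)'|\le4d_l^3$. Young's inequality gives

$$\dot Z+c\|d_l^2y'\|^2\le C\varepsilon\sum_ld_l^2|y|_l^2\le C\sqrt{YZ}+C\varepsilon^2Y,\qquad Z(0)=0.$$

Write $Q,r$ for the values at $t$. By (8) and $2\theta<1$, we have $\int_0^t\sqrt Y\le CtQ/\sqrt r$ and $\varepsilon^2\int_0^tY\le C\varepsilon tQ^2$. Hence

$$\sup_{[0,t]}Z+\int_0^t\|d_l^2y'\|^2ds\le C\,t\,r\,Q^2 .$$

Nodes with $d>\sqrt t$ have $d\ge r/2$. The Cauchy–Schwarz inequality therefore gives

$$\|d\,y\|_1\le\sqrt t\,\|y\|_1+C\sqrt{Z/r}\le C\sqrt t\,Q .$$

Similarly $\|y'\|_1\le C\big(r^{1/2}\|y'\|+r^{-3/2}\|d_l^2y'\|\big)$, so $\int_{t/2}^t\|y'\|_1\le C\sqrt t\,Q$. Since $\theta<1/2$, summing over dyadic intervals gives the same bound on $[0,t]$. Testing with $\varphi=1$ now proves the first inequality in (9).

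Finally choose $t_0$ with $C\sqrt{t_0}\le1/2$. Then (9) strictly improves the supposed mass bound, and continuity removes the supposition. □

Apply the lemma with $Q\equiv1$ to the forward and adjoint systems, and use (5) at the middle time. This gives

$$G(t,i;s,j)\le C/r(t-s)\qquad(0\le t-s\le t_0).\tag{12}$$

By (9) and superposition, the mass of a non-negative unforced solution of either system changes by at most a factor $2$ within time $t_0$.

**Lemma 3 (Lower kernel bound).** *For every $A\ge1$ there is $c_A>0$ such that $G(t,i;s,j)\ge c_A/\sqrt{t-s}$ whenever $\varepsilon^2\le t-s\le t_0$ and $\operatorname{dist}(i,j)\le A\sqrt{t-s}$.*

*Proof:* Take $s=0$, $o=j$, $\ell=2\sqrt t\ge2\varepsilon$, and $y=G(\cdot,\cdot\,;0,j)$, which is positive at positive times. Define

$$g=\log(\ell y),\qquad\omega=\ell^{-1}e^{-d/\ell},\qquad J=\langle g,\omega\rangle,\qquad D=\ell^2\varepsilon\sum_l\bar\omega\,g'^2 .$$

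Consider times in $[t/4,t/2]$. By (12), $g\le C$. By (9), some node with $d\le C\ell$ has $g\ge-C$, so $|g_o|\le C(1+\sqrt D)$. Sum the increments of $g$ along shortest paths from $o$, and use $\varepsilon\sum_{d\ge d_l}\omega\le C\ell\bar\omega_l$. This gives

$$\langle|g|,\omega\rangle\le C(1+\sqrt D).\tag{13}$$

Test (7) with $\omega/y$. On a link put $p=|y'|/\sqrt{y_-y_+}$. Then $p\ge|g'|$, $(\max y_\pm/\min y_\pm)^{1/2}\le1+\varepsilon p$, and $|\omega'|\le\bar\omega/\ell$. Thus

$$-y'(\omega/y)'\ge\bar\omega\big[p^2-p(1+\varepsilon p)/\ell\big]\ge\bar\omega\big[p^2/4-\ell^{-2}\big].$$

The corresponding summand of the remainder in (7) is at most $C\bar\omega(\varepsilon p^2+p+1/\ell)$. The time dependence of $m_j$ contributes $O(\langle|g|,\omega\rangle)$ to $\dot J$. For small $\varepsilon$, (13) now gives

$$\ell^2\dot J\ge cD-C\ge c'J^2-C'.$$

Over an interval of length $\ell^2/16$, this Riccati inequality forces $J(t/2)\ge-C$, whatever the initial value. Since $g\le C$, we obtain $\langle|g|,\omega\rangle\le C$ at time $t/2$.

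The same holds for $g^*=\log(\ell z)$, where $z$ is the adjoint solution from $(t,i)$. So $|g|$ and $|g^*|$ have averages at most $C_A$ over the nodes within distance $\ell$ of $j$. Jensen's inequality on this set gives $G=\langle y,z\rangle_{t/2}\ge c_A/\ell$. □

## IV. Monotonicity under Fractional Ordering

The statement of the theorem needs three definitions.

**Definition 2 (Fractional order).** For $\theta>0$ and $\mu\ge0$, let $K(t)=t^{\theta-1}e^{-\mu t}/\Gamma(\theta)$. We write $q^1\preceq_{\theta,\mu}q^2$ if $K*(q^2-q^1)\ge0$ on $[0,T]$, where $*$ is convolution over $[0,t]$.

Pointwise order implies this order. Since the Laplace transform is $\hat K(p)=(p+\mu)^{-\theta}$, the condition becomes weaker as $\theta$ grows. For $0<\theta<1$ put

$$\nu(s)=\frac{\theta\,s^{-1-\theta}e^{-\mu s}}{\Gamma(1-\theta)},\qquad Q_*(t)=\mu^\theta+\int_t^\infty\nu(s)\,ds .$$

The identity

$$\mu^\theta+\int_0^\infty(1-e^{-ps})\nu(s)\,ds=(p+\mu)^\theta\qquad(\operatorname{Re}p\ge-\mu)\tag{14}$$

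shows that $K*Q_*=1$. Its case $p=-\mu$ gives

$$\frac{t^{-\theta}}{\Gamma(1-\theta)}\le Q_*(t)\le\mu^\theta+\frac{t^{-\theta}}{\Gamma(1-\theta)}.\tag{15}$$

In particular, $Q_\delta(t)=Q_*(\max\{t,\delta\})$ is a $\theta$-pulse profile for every $\delta>0$.

If $H\ge0$ is a nonzero smooth bump in $(0,T)$, then $q=Q_**\dot H$ satisfies $K*q=H$. So $0\preceq_{\theta,\mu}q$, although $q$ is negative at all times after the bump. The fractional condition is thus strictly weaker than the pointwise one.

**Definition 3 (Flat pair).** Two solutions are *$(\eta,R)$-flat* at $j\in\mathcal V$ if, on each pipe at $j$, the secant slope oscillates by at most $\eta$ over the points within distance $R$ of $j$ and any time interval of length at most $R^2$. For the nodal model this is required only if $\varepsilon\le R$.

**Definition 4 (Barenblatt exponent).** For $\kappa\ge1$, put $\mathcal M(s)=\max\{s,s/\kappa\}$. Let $F_\theta$ be the even $C^2$ solution of

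$$\mathcal M(F'')+\tfrac12\xi F'+\theta F=0,\qquad F(0)=1,\quad F'(0)=0.$$

Define $\gamma(\kappa)=\sup\{\theta>0:F_\theta>0\text{ on }\mathbb R\}$.

The function $t^{-\theta}F_\theta(x/\sqrt t)$ solves Barenblatt's equation $W_t=\mathcal M(W_{xx})$, and Definition 4 is the shooting description of its anomalous exponent [7], [8]. For completeness we derive the properties that we use.

**Lemma 4 (Self-similar profiles).** *We have*

$$\max\Big\{\frac1{2\kappa},\frac1{12\sqrt\kappa}\Big\}\le\gamma(\kappa)\le\min\Big\{\frac12,\frac2{\sqrt\kappa}\Big\}.$$

*If $0<\theta<\gamma(\kappa)$, then $F_\theta>0$ and $0\le-F_\theta'/F_\theta\le\xi/2+1/\sqrt2$ for $\xi\ge0$.*

*Proof:* Up to the first zero of $F_\theta$, the function $g=-F_\theta'/F_\theta$ is non-negative and solves

$$g'=g^2+\max\{\theta-\xi g/2,\ \kappa(\theta-\xi g/2)\},\qquad g(0)=0.$$

It increases with $\theta$, and it is global exactly when $F_\theta>0$. Where $n=g-\xi/2\ge0$, we have $n'\ge n^2+\theta-1/2$. A global solution therefore has $\theta\le1/2$ and $n\le1/\sqrt2$. Also $g'\ge\kappa(\theta-\xi g/2)$ gives $g(\kappa^{-1/2})\ge e^{-1/4}\theta\sqrt\kappa$, so $\theta\le2/\sqrt\kappa$.

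If $\theta\le1/(2\kappa)$, then $\xi/2$ is a global supersolution. If $\theta\le1/(12\sqrt\kappa)$, put $g_0=\theta\sqrt{2\kappa}$. While $g_0\le g\le1/2$, we have $g'\le1/4+\kappa\theta\,\mathbf 1_{\{\xi<2\theta/g_0\}}$. Hence $g\le2g_0+\xi/4<1/2$ on $[0,1]$. For $\xi\ge1$, the function $\xi/2$ is again a supersolution. □

**Theorem 5 (Fractional Monotonicity).** *Let Assumption 1 hold. There are $\theta_0>0$ and a function $\eta:(0,1/2)\to(0,1)$, depending only on the data, with the following property. Given $R>0$ and exponents $\theta_j\in(0,1/2)$, there is $\mu_0$, depending only on these and the data, such that for $\mu\ge\mu_0$,*

$$\rho^1(0)\le\rho^2(0)\ \text{ and }\ q_j^1\preceq_{\theta_j,\mu}q_j^2\ \text{ for all }j\in\mathcal V\quad\Longrightarrow\quad\rho^1\le\rho^2\ \text{ on }[0,T].$$

*This holds for the PDE model, and for the nodal model with any $\varepsilon$, provided each $j\in\mathcal V$ satisfies one of the following conditions:*

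*(a) $\theta_j\le\theta_0$;*

*(b) the two solutions are $(\eta(\theta_j),R)$-flat at $j$;*

*(c) the model is the PDE model, $j$ has degree one, and $\theta_j<\gamma(\Lambda_e/\lambda_e)$ for its pipe $e$.*

The constants do not depend on $\varepsilon$, on $T$, or on the injections. We first prove that pulses stay non-negative for a short time.

**Lemma 6 (Short-time positivity).** *Let $o=j$ and $\theta=\theta_j$. For suitable $\theta_0$ and $\eta(\cdot)$, there are $t_1\in(0,t_0]$ and $\varepsilon_0>0$, depending only on the data, $\theta$ and $R$, such that the following holds.*

*In cases (a) and (b), every $\theta$-pulse of (3) at $o$ is non-negative on $[0,t_1]$ when $\varepsilon\le\varepsilon_0$. In case (c), the same holds for the profiles $Q_\delta$ when $\delta$ is small and $\varepsilon\le\varepsilon(\delta)$.*

*Proof:* While $y_o\ge0$, the other nodes form a Metzler system with non-negative input. By continuity, it suffices to prove that $y_o(t)>0$ whenever $y\ge0$ on $[0,t]$ and $0<t\le t_1$.

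Fix such a $t$, and put $z(s)=G(t,o;s,\cdot)$. In cases (a) and (b), $Q$ and $r$ without arguments are the values at $t$. By (5),

$$y_o(t)=\langle y(\sigma),z(\sigma)\rangle+\int_\sigma^tz_o\dot Q\,ds .\tag{16}$$

**Case (a).** Take $\theta_0\le1/4$, and use the constants of Lemma 2 for the exponent $1/4$.

If $t\ge2\varepsilon^2$, take $\sigma=t/2$. By (9), $y(\sigma)$ has mass at least $Q/4$ within distance $C\sqrt t$ of $o$. Lemma 3 and (12) give $y_o(t)\ge(c-C\theta)Q/\sqrt t$.

If $t<2\varepsilon^2$, take $\sigma=0$. By (6) and (8),

$$y_o(t)=Qz_o(0)+\int_0^t\big(z_o(s)-z_o(0)\big)\dot Q\,ds\ge Qz_o(0)(1-C\theta).$$

Both bounds are positive when $\theta_0$ is small.

**Case (b), step 1: a frozen star.** Shrink $R\le1$ and $\varepsilon_0$, and take $t_1\le R^2$. Then, within distance $2R$ of $o$, $\beta$ is independent of $x$ on each pipe, and $|a-a_e|\le C\eta$ on $[0,t]$ for some constants $a_e\in[c,C]$.

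Form a star with one infinite arm for each pipe end at $o$. On it consider (3) with $a=a_e$, $b_i=0$, and $\beta=\beta_e$ frozen at time $t$. This system generates a symmetric positive contraction semigroup. Let $\psi^0(\tau)$ be its solution from unit mass at $o$, and put $\zeta(\tau)=\psi_o^0(\tau)$. By the spectral theorem, $\zeta$ is smooth, positive and non-increasing.

On each arm the Laplace transform of $\psi^0$ is geometric, with ratio $x_e\in(0,1)$ given by $x_e+1/x_e=2+p\varepsilon^2\beta_e/a_e$. The equation at $o$ yields

$$\hat\zeta(p)=\frac1{\sqrt p\,\Psi(p)},\qquad\Psi(p)=\sum_e\sqrt{a_e\beta_e+\beta_e^2\varepsilon^2p/4}.$$

Thus $\hat\zeta(1/\tau)\asymp\tau/r(\tau)$. Monotonicity gives $\zeta(\tau)\le C/r(\tau)$. For $M\ge1$ it also gives

$$c\sqrt M\,\tau/r(\tau)\le\hat\zeta\big(1/(M\tau)\big)\le C\tau/r(\tau)+M\tau\zeta(\tau).$$

Taking $M$ large, we find $\zeta(\tau)\ge c/r(\tau)$. Moreover,

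$$\|\psi^0\|+\sqrt\tau\,\|(\psi^0)'\|+\tau\|\dot\psi^0\|\le\frac C{\sqrt{r(\tau)}},\qquad\|(\psi^0)'\|_\infty\le\frac C{r(\tau)\sqrt\tau}.\tag{17}$$

The first bound follows from $\|\psi^0(\tau)\|^2\le C\zeta(2\tau)$ and the spectral theorem. For the second, use $\|(\psi^0)'\|_\infty^2\le C\|(\psi^0)'\|\|\dot\psi^0\|$ if $\tau\ge\varepsilon^2$, and $\|(\psi^0)'\|_\infty\le\varepsilon^{-1/2}\|(\psi^0)'\|$ otherwise.

The function $\Psi$ is a Bernstein function. Its reciprocal is therefore completely monotone, and so is the Laplace transform of a non-negative measure $\pi$ [13]. Let $I^s$ denote convolution with $\tau^{s-1}/\Gamma(s)$. Then $\zeta=I^{1/2}\pi$, and almost everywhere

$$\frac d{d\tau}I^{1-\theta}\zeta=I^{1/2-\theta}\pi\ge\frac{\Gamma(1/2)}{\Gamma(1/2-\theta)}\,\tau^{-\theta}\zeta(\tau).$$

The outer terms are continuous, so the inequality between them holds at $\tau=t$. Writing the derivative in Marchaud's form gives

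$$\zeta(t)-\theta t^\theta\int_0^t\frac{\zeta(t-s)-\zeta(t)}{s^{1+\theta}}\,ds\ge\frac cr .\tag{18}$$

**Case (b), step 2: comparison with the star.** Put $\chi=(1-d/R)_+$. Let $X$ be $y$ or $z$, and let $\psi$ be a star solution running in the opposite time direction. Test the equation for $X$ with $\chi\psi$, and that for $\psi$ with $\chi X$. On each link the principal terms differ by

$$(a_e-a)\bar\chi X'\psi'+\chi'\big(a_e\bar X\psi'-aX'\bar\psi\big).$$

Also $|m_j(s)-m_j(t)|\le C\varepsilon(t-s)$. Hence, apart from the source $\dot Q\psi_o$ when $X=y$, the derivative of $\langle X,\chi\psi\rangle_s$ has modulus at most

$$C\eta\|X'\|\|\psi'\|+\frac CR\big(\|X\|\|\psi'\|+\|X'\|\|\psi\|+\|X\|\|\psi\|\big)+C(t-s)\|X\|\|\dot\psi\| .\tag{19}$$

Let $N\ge4$ and $h=t/N$. Write $E$ for any error of the form $C_N(\eta+\sqrt t/R)\,Q/r$, where $C_N$ is independent of $\eta$ and $R$. By (10), we can choose $\sigma\in[t-2h,t-h]$ with $\|y'(\sigma)\|\le C_NQ/\sqrt{rt}$.

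First take $X=z$, and let $\psi$ start from $\chi y(\sigma)$ at time $\sigma$. The spectral theorem gives

$$\|\psi\|\le CQ/\sqrt r,\qquad\|\psi'\|+\sqrt{s-\sigma}\,\|\dot\psi\|\le C_NQ/\sqrt{rt}.$$

From (8), (10) and dyadic summation,

$$\|z(s)\|\le Cr^{-1/2}\big(t/(t-s)\big)^{1/4},\qquad\int_\sigma^t\|z'\|\,ds\le C\sqrt{t/r}.$$

So (19) integrates to at most $E$ over $[\sigma,t]$. Since $y,z\ge0$,

$$\langle y(\sigma),z(\sigma)\rangle\ge\langle z(\sigma),\chi\psi(\sigma)\rangle\ge\psi_o(t)-E\ge\langle y(\sigma),\chi\psi^0(t-\sigma)\rangle_\sigma-E .$$

The last step uses the symmetry $\psi_o(t)=\langle\chi y(\sigma),\psi^0(t-\sigma)\rangle_t$.

Next take $X=y$ and $\psi(s)=\psi^0(t-s)$ on $[h,\sigma]$. Here both $s$ and $t-s$ are at least $t/N$. By (10) and (17), the integral of (19) is again at most $E$. Therefore

$$\langle y(\sigma),z(\sigma)\rangle\ge\langle y(h),\chi\psi^0(t-h)\rangle_h+\int_h^\sigma\zeta(t-s)\dot Q\,ds-E .\tag{20}$$

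**Case (b), step 3: conclusion.** By (17) and $\sqrt t\le R$, we have $\chi\psi^0(t-h)\ge\zeta(t-h)-Cd/(r\sqrt t)$. By (9) and (8), the first term on the right of (20) is then at least

$$Q(h)\zeta(t-h)-CN^{\theta-1/2}Q/r .$$

By (12) and (8), the integral in (16) is at least $-CN^{-1/2}Q/r$. Extending the integral in (20) up to $t$ only decreases it. Since $\zeta$ is non-increasing,

$$Q(h)\zeta(t-h)+\int_h^t\zeta(t-s)\dot Q\,ds\ge Q\zeta(t)-\int_0^t\big(\zeta(t-s)-\zeta(t)\big)|\dot Q|\,ds .$$

As $|\dot Q(s)|\le\theta t^\theta s^{-1-\theta}Q$, inequality (18) bounds the right side below by $cQ/r$. Altogether,

$$y_o(t)\ge\big[c-CN^{\theta-1/2}-C_N(\eta+\sqrt t/R)\big]\,Q/r .$$

Choose $N$ large, then $\eta=\eta(\theta)$ small, and then $t_1$ small.

**Case (c).** Choose $\theta<\theta'<\theta''<\gamma(\kappa)\le1/2$, where $\kappa=\Lambda_e/\lambda_e$. The operator

$$\mathcal L\Phi=\mathcal M(\Phi'')+\tfrac12\xi\Phi'+\theta'\Phi$$

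is subadditive and positively homogeneous. We have $\mathcal LF_{\theta''}<0$ everywhere, and $\mathcal L(1+\xi^2)^{-\theta''}<0$ for large $|\xi|$. For small $c_0>0$, the function $\Phi=F_{\theta''}+c_0(1+\xi^2)^{-\theta''}$ therefore satisfies $\mathcal L\Phi\le0$. By Lemma 4, $|\Phi'|\le(1+|\xi|)\Phi$.

Place $o$ at $x=0$. Put $\tau=s+\delta^2$ and $S(s,x)=Q_\delta(s)\,\Phi(x/\sqrt{\Lambda_e\tau})$. For $k\in[\lambda_e,\Lambda_e]$ and $|b|\le B$,

$$S_s-kS_{xx}-bS_x\ge\frac S\tau\big[\theta'-\theta(1+\delta)-C(\sqrt\tau+x)\big]\ge\frac{cS}\tau\tag{21}$$

on $[0,t_1]\times[0,\ell]$, provided $t_1$, $\delta$ and $\ell<L_e/4$ are small.

The lattice approximation has $b_2=b_3=0$, so the pulse has total mass exactly $Q_\delta$. Let $W_n$ be the mass beyond the point $x_n=(n+\frac12)\varepsilon$. Testing (3) with the indicator of the first $n+1$ nodes gives

$$\dot W_n=k_n\frac{w_n-w_{n+1}}\varepsilon-b_n\frac{w_n+w_{n+1}}2,\tag{22}$$

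where $k_n,b_n$ are link averages of $k,b$, and

$$w_0=2(Q_\delta-W_0)/\varepsilon,\qquad w_n=(W_{n-1}-W_n)/\varepsilon\quad(n\ge1).$$

For small $\varepsilon$ this is a Metzler system in $W$.

Put $S_n=S(s,x_n)/\Phi(x_0/\sqrt{\Lambda_e\tau})$, so that $S_{-1}=S_0=Q_\delta$. With $S_n$ in place of $W_n$, the right side of (22) is the centered difference form of $k\partial_x^2+b\partial_x$, including at $n=0$. Since $\Phi\in C^2$ and (21) is strict, $(S_n)$ is a supersolution when $\varepsilon\le\varepsilon(\delta)$.

Fix $n_*$ with $x_{n_*}\in[\ell/2,\ell]$. By (9) and $\theta''<1/2$, after decreasing $t_1$ independently of $\delta$,

$$W_{n_*}(s)\le CQ_\delta(s)\sqrt s/\ell\le c\,Q_\delta(s)\,s^{\theta''}\le S_{n_*}(s)\qquad(s\le t).$$

Also $W_n(0)=0<S_n(0)$. Comparison on $0\le n<n_*$ gives $W_0(t)<Q_\delta(t)$, which means $y_o(t)>0$. □

*Proof of Theorem 5:* We first show that the pulses with profile $Q_\delta$ stay non-negative at all times when $\mu$ is large. Let $h=t_1/2$, $\delta\le h$ and $\varepsilon_0^2\le h$, with $\varepsilon$ as in Lemma 6. Constants may now depend on $h$, but not on $\mu$.

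Fix $t\ge2h$, let $z(s)=G(t,o;s,\cdot)$, and put $M=\langle z(2h),1\rangle$. Lemma 3, with $A\sqrt h$ exceeding the diameter, gives $z(h)\ge cM$ at every node. By (9) and (15), $\langle y(h),1\rangle\ge c$. From (12) and the mass bound that follows it,

$$z_o(s)\le Ce^{Cs}\big(1+(t-s)^{-1/2}\big)M\qquad(h\le s<t).$$

Formula (16) with $\sigma=h$ therefore gives

$$y_o(t)\ge M\Big[c-C\int_h^te^{(C-\mu)s}\big(1+(t-s)^{-1/2}\big)\,ds\Big].$$

For large $\mu$ this is positive, uniformly in $t$. Hence $y\ge0$ at all nodes and times.

For the nodal model with $\varepsilon>\varepsilon_0$, inequality (6) gives $z_o(s)\le e^{C_0s}z_o(0)$ with $C_0=C(1+\varepsilon_0^{-2})$. By (16) with $\sigma=0$ and (14), for $\mu>C_0$,

$$y_o(t)\ge z_o(0)\Big[\mu^\theta-\int_0^\infty(e^{C_0s}-1)\nu\,ds\Big]=z_o(0)(\mu-C_0)^\theta>0 .$$

It remains to decompose the injections into pulses. At each $j\in\mathcal V$, with the exponent $\theta_j$, put

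$$H_j=K*q_j,\qquad q_j^\delta=Q_\delta(0)H_j+\dot Q_\delta*H_j .$$

By hypothesis $H_j\ge0$ on $[0,T]$. The solution of (3) with injections $q^\delta$ is the unforced solution from $y(0)\ge0$ plus

$$\sum_j\int_0^tH_j(\sigma)\,y^{j,\sigma}(t)\,d\sigma,$$

where $y^{j,\sigma}$ is the pulse with profile $Q_\delta$ started at node $j$ at time $\sigma$. This solution is therefore non-negative.

Extend $q_j$ by zero beyond $T$. By (14),

$$\hat q_j-\hat q_j^\delta=\hat q_j\,(p+\mu)^{-\theta_j}\int_0^\delta(1-e^{-ps})\nu(s)\,ds .$$

On the imaginary axis the integral is at most $C|p|^{\theta_j}$ in modulus, and it tends to zero with $\delta$. Plancherel's theorem gives $q^\delta\to q$ in $L^2$.

For the nodal model, let $\delta\to0$ at fixed $\varepsilon$. For the PDE model, let $\delta\to0$ and $\varepsilon\to0$ with $\varepsilon\le\varepsilon(\delta)$, and apply Lemma 1. In both cases $y\ge0$, that is, $\rho^1\le\rho^2$. □

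**Remark 3.** By superposition, pointwise ordered injections may also be applied at the added nodes. Under Assumption 1, case (a) therefore contains [3, Proposition 2].

**Corollary 7 (All Orders below One Half).** *Let Assumption 1 hold with compact sets $\Omega_e$. Suppose the pipe densities of both solutions satisfy $|\partial_t\rho|\le B'$. Then the implication in Theorem 5 holds in both models for all exponents $\theta_j\in(0,1/2)$. The constant $\mu_0$ depends only on the data, the $\theta_j$, the $\Omega_e$, $B'$, and a modulus of continuity of the $\partial_vf_e$.*

*Proof:* By (1) or (2) and $\partial_vf_e\ge\lambda_e$, the density gradient is Lipschitz along each pipe, uniformly in $\varepsilon$. Let $R$ be small, with $\varepsilon\le R$ in the nodal model.

Within distance $R$ of a node, the gradient differs by $O(R)$ from the difference quotient over a fixed initial segment of length between $R$ and $2R$. That quotient changes by at most $2B'R$ in time $R^2$. So the arguments of $\partial_vf_e$ oscillate by $O(R)$, and condition (b) holds for a small $R$ that depends only on the listed quantities. □

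Neither threshold, $1/2$ or $\gamma(\kappa)$, can be raised.

**Proposition 8 (Sharpness).** *Consider a single pipe $[0,L]$ with unit ratios and no injection at $x=L$. In each case below, for all $\mu\ge0$ and $L,T>0$, there are smooth solutions with equal initial states and $q^1\preceq_{\theta,\mu}q^2$ at $x=0$, for which $\rho^1\le\rho^2$ fails on $[0,T]$.*

*(i) $\theta\ge1/2$ and $f=v-u$. This holds for the PDE model, and for the nodal model with all sufficiently small $\varepsilon$.*

*(ii) $\theta>\gamma(\kappa)$ in the PDE model, with a smooth $f=f(v)$ that depends only on $\theta$ and $\kappa$ and satisfies $1/\kappa\le f'\le1$.*

*Proof:* (i) It suffices to take $\theta=1/2$. The PDE difference solves $w_t=w_{xx}-w_x$, with $w-w_x$ equal to $q$ at $0$ and to zero at $L$. The nodal difference solves (3) with $a=1$, $b_1=b_2=-1$ and $b_3=0$. By Lemma 1 it converges weakly to the solution of $w_t=w_{xx}$ with the same boundary conditions.

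Up to exponentially small reflections from $x=L$, the transfer functions from $q$ to $w(\cdot,0)$ for these two equations are $1/(\frac12+\sqrt{p+1/4})$ and $1/(1+\sqrt p)$.

Take a nonzero $H\ge0$ in $C_c^\infty(0,1)$. Put $H_n(t)=H(nt)$ and $q=Q_**\dot H_n$, so that $K*q=H_n\ge0$. On the line $\operatorname{Re}p=n$,

$$\hat w(p,0)=\big(1-c_1p^{-1/2}+O(|p|^{-1})\big)\hat H_n(p),$$

with $c_1=1/2$ or $c_1=1$, respectively. Inverting along this line gives

$$w(2/n,0)=-c_1n^{-1/2}(I^{1/2}H)(2)+O(1/n),$$

which is negative for large $n$. Weak limits preserve non-negativity, so order also fails on all sufficiently fine meshes. Both models are linear here, so adding a large positive unforced solution makes all densities positive.

(ii) We may assume $\theta<1$. Choose $\theta'\in(\gamma(\kappa),\theta)$, and let $\xi_0$ be the first positive zero of $F_{\theta'}$. Let $\mathcal M_\eta$ be smooth, with $\mathcal M_\eta(0)=0$, slopes in $[1/\kappa,1]$, and $|\mathcal M_\eta-\mathcal M|\le\eta$. Put $f(v)=-\mathcal M_\eta(-v)$.

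Let $\rho^1$ be a large constant, with $q^1=0$. Let $q^2=Q_**\dot H$, where $H\ge0$ lies in $C_c^\infty(0,1/2)$ and has integral $1$. A smooth solution exists, because $g=w_x$ solves the uniformly parabolic equation $g_t=(f'(g)g_x)_x$ with smooth compatible Dirichlet data [14, Ch. V].

Suppose $w\ge0$ on $[0,T_*]$, where $T_*\ge2$ and $L\ge1+\xi_0\sqrt{T_*}$. Then $W=\int_x^Lw\,dx+\eta t$ satisfies

$$W\ge0,\qquad W_t\ge\mathcal M(W_{xx})\ge W_{xx},\qquad W_x(t,0)\le0,\qquad W(t,0)=(Q_**H)(t)+\eta t .$$

By (15), $W(t,0)\ge1/\Gamma(1-\theta)$ on $[1/2,1]$. Comparison with the heat equation on $[0,\xi_0+1]$ gives $W(1,\cdot)\ge c$ on $[0,\xi_0]$, with $c$ independent of $\eta,\mu,L,T_*$.

Now compare $W$ with $c\,t^{-\theta'}F_{\theta'}(x/\sqrt t)$ on the region $1\le t\le T_*$, $0\le x\le\xi_0\sqrt t$. The latter function is at most $c$ at $t=1$, vanishes on the moving boundary, and has zero slope at $x=0$. The maximum principle and (15) give

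$$c\,T_*^{-\theta'}\le W(T_*,0)\le(T_*-1)^{-\theta}+\mu^\theta+\eta T_* .$$

Choose $T_*$ large and then $\eta$ small. This yields a contradiction for all small $\mu$ and all large $L$.

Finally, the scaling $w\mapsto n^{-1/2}w(nt,\sqrt n\,x)$ preserves $f$ and sends $(\mu,L,T_*)$ to $(n\mu,L/\sqrt n,T_*/n)$. This covers all $\mu$, $L$ and $T$. □

Since $\gamma(\kappa)\to0$ as $\kappa\to\infty$, the dependence of $\theta_0$ on the slope bounds is unavoidable.

## V. Application to Robust Control

### A. Local Feedback

The fractional property also holds under the feedback condition of [3, Corollary 3], provided rates of change are bounded.

**Corollary 9 (Feedback Actuation).** *Let some pipe-end densities be given by laws $g(\rho_j)$ in place of $\alpha(t)\rho_j$. Suppose each $g$ is $C^2$ with $g'>0$ on a compact interval containing both nodal densities, and that $|\dot\rho_j^1|,|\dot\rho_j^2|\le B'$ at these nodes. Then Theorem 5 and Corollary 7 remain valid, with constants that also depend on these laws, these intervals and $B'$.*

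*Proof:* We have $g(\rho_j^2)-g(\rho_j^1)=\tilde\alpha(t)(\rho_j^2-\rho_j^1)$, where $\tilde\alpha$ is the average of $g'$ between the two values. It is Lipschitz and is bounded above and below by positive constants. The derivation of (3) and (4) applies with $\tilde\alpha$ in place of $\alpha$. □

### B. Two-Scenario Formulation with Volume Limits

Fix exponents that satisfy (a) or (c), a rate $\mu\ge\mu_0$, a compressor schedule and an initial state. Throughout this subsection, the solutions being compared are assumed to exist and to satisfy Assumption 1.

Let $\underline q_j\preceq_{\theta_j,\mu}\overline q_j$ be two injection scenarios, with solutions $\underline\rho$ and $\overline\rho$. By Theorem 5, the limits $\rho_{\min}\le\rho\le\rho_{\max}$ hold for every $q$ with

$$\underline q_j\preceq_{\theta_j,\mu}q_j\preceq_{\theta_j,\mu}\overline q_j\qquad(j\in\mathcal V)$$

if and only if $\rho_{\min}\le\underline\rho$ and $\overline\rho\le\rho_{\max}$. The two scenario constraints of [3] thus also protect against injections that leave the pointwise band but stay in this fractional interval. For deviations limited in both rate and volume, the scenarios themselves can be narrowed.

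**Corollary 10 (Volume-Limited Deviations).** *Let $q^0$ be a nominal injection at a node, and let $P,V>0$. Suppose that $|q-q^0|\le P$ and $|\int_s^t(q-q^0)|\le V$ for all $s\le t$. For $0<\theta<1$, put $\tau=V/P$ and*

$$\Delta(t)=P\int_0^{\min\{t,\tau\}}Q_*(t-s)K(s)\,ds .$$

*Then $q^0-\Delta\preceq_{\theta,\mu}q\preceq_{\theta,\mu}q^0+\Delta$. Moreover $0\le\Delta\le P$, and for $t>\tau$,*

$$\Delta(t)\le\frac{P^{1-\theta}V^\theta}{\Gamma(1+\theta)}\big(\mu^\theta+(t-\tau)^{-\theta}\big).$$

*Proof:* The function $A(s)=\int_{t-s}^t(q-q^0)$ satisfies $|A(s)|\le\min\{Ps,V\}$. Since $K$ is positive and decreasing, integration by parts gives

$$|K*(q-q^0)|(t)=\Big|\int_0^tKA'\,ds\Big|\le P\int_0^{\min\{t,\tau\}}K\,ds .$$

The identity $K*Q_*=1$ shows that the right side equals $(K*\Delta)(t)$, and also that $\Delta\le P$. The last bound follows from (15) and $\int_0^\tau K\le\tau^\theta/\Gamma(1+\theta)$. □

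The smallest pointwise envelope of these injections has half-width $P$ at all times, however small $V$ is. By contrast, $\Delta(t)\to0$ as $V\to0$, for every $t>0$.

## VI. Conclusions

For uniformly parabolic actuated flows satisfying Assumption 1, densities remain ordered when suitable tempered fractional integrals of the injections are ordered. The result holds for the PDE model and, uniformly in the mesh, for the nodal model. The critical order is $1/2$ for solutions with bounded values, gradients and rates. For arbitrary bounded injections at terminal nodes of the PDE model, the worst-case critical order is $\gamma(\kappa)$.

The constants $\theta_0$ and $\mu_0$ come from the estimates above and have not been evaluated numerically. We have not determined the best order for irregular injections at junctions, nor the behavior at the endpoint $\theta=\gamma(\kappa)$ when $\kappa>1$.
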